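# When Is the Straight Line the Most Informative Trajectory for a Gaussian Process?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reichel and Hirche plan trajectories that reduce the integrated variance of a Gaussian process observed along a curve. We ask when such a planner should simply go straight at full speed. We treat the homogeneous case: a fully actuated system with unit speed limit on $\mathbb R^n$, $n\ge2$, a centered isotropic prior with integrable kernel $k$, no earlier data, and noise intensity $\alpha>0$. For every $C^2$ kernel, we show that the critical horizon is asymptotically $\big(12(\sqrt3-1)\alpha/|k''(0)|\big)^{1/3}$ as $\alpha\to0$. Below it the line is the unique global optimum, and above it the line is not optimal. Just above it, the optimum is to leading order a circular arc of explicit curvature. For completely monotone kernels, in contrast, the line maximizes the information gain at every horizon and noise level. A Matérn kernel has this property if and only if $\nu\le1/2$. The same condition characterizes when the line is always locally optimal for the integrated variance.

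## I. Introduction

An active learner that observes an unknown flow along its own trajectory has two competing interests. Going straight takes it away from what it has already seen as fast as possible. Turning reveals how the flow varies across its path.

Reichel and Hirche [1] condition a Gaussian process (GP) on a continuous-time trajectory and minimize the integrated posterior variance. After Tikhonov regularization, they derive gradients and a Pontryagin-type necessary condition. Related work gives approximation guarantees for discrete designs [2], [3] or optimizes continuous paths numerically [4]. These results do not identify an optimal curve.

The straight line is the obvious candidate. It maximizes the volume of a tube around a curve of given length, a fact going back to Hotelling [5]. For every nonincreasing isotropic covariance, it also solves the path problem that governs high excursions of a Gaussian field [6]. We know of no corresponding result for the posterior variance or the information gain.

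This paper makes two contributions, both for the homogeneous problem of Section II.

1. For $C^2$ kernels, the regularity assumed in [1], we determine the small-noise horizon at which the line loses global optimality, including the constant. We also determine the shape that first replaces it.
2. For Matérn kernels, we locate the smoothness $\nu=1/2$ up to which the line stays optimal at all horizons and noise levels. This optimality is global for the information gain and local for the integrated variance.

We use several known ideas. GP regression on a small set reduces to polynomial regression, which is called the flat limit [7]. We need a version whose error is proportional to the deviation from the line, since only that yields exact optimality. Our inequality for curves is proved by orthogonal expansion, as in Hurwitz's proof of the isoperimetric inequality. The argument for rough kernels is a continuous version of the determinant maximization principle for inverse M-matrices [8]. A cubic dependence of information on path length also occurs in map-based localization [9].

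## II. Problem Statement

Consider the system of [1] in the form
$$\dot x=u+r(x),\qquad x\in\mathbb R^n,\quad n\ge2,\quad |u|\le1 .$$
The components of $r$ are independent centered GPs with the same kernel $k(|y-z|)$, so it suffices to consider one of them. Throughout, $k(|\cdot|)$ is continuous, positive definite and integrable on $\mathbb R^n$, and $k(0)=1$.

As in [1], planning uses the mean dynamics, here $\dot x=u$. The admissible trajectories are therefore the 1-Lipschitz maps $x:[-T/2,T/2]\to\mathbb R^n$. The *line* is $\ell(t)=te_1$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$ and $k_z=k(|\cdot-z|)$. Define
$$G_xa=\int k_{x(t)}a(t)\,dt,\qquad K_x=G_x^*G_x,\qquad P_x=(1+G_xG_x^*/\alpha)^{-1}.$$
The regularized posterior variance of [1] is
$$\min_{a\in L^2}\ \|k_z-G_xa\|_{\mathcal H}^2+\alpha\|a\|_{L^2}^2=\langle k_z,P_xk_z\rangle .$$
It is also the exact posterior variance under white observation noise of intensity $\alpha$. We maximize one of the objectives
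$$R(x)=\int_{\mathbb R^n}\big(1-\langle k_z,P_xk_z\rangle\big)\,dz,\qquad I(x)=\log\det(1+K_x/\alpha).$$
The first is the objective of [1], written as a variance reduction so that it is finite on $\mathbb R^n$. The second is twice the information gain.

Both objectives are invariant under Euclidean isometries, so the initial state is irrelevant. We call the line *optimal* if it is the unique maximizer up to isometries. We call it *locally optimal* if it is a maximizer within some uniform neighborhood of itself.

## III. Transformation of the Problems

### A. Objective

Define $C$ on $\mathcal H$ by $\langle g,Cg\rangle=\|g\|^2_{L^2(\mathbb R^n)}$. This operator is the Fourier multiplier given by the spectral density. It is bounded, injective and translation invariant.

Let $q=k*k$ be the convolution on $\mathbb R^n$. Then $Q_x=G_x^*CG_x$ has integral kernel $q(|x(t)-x(s)|)$, and
$$R(x)=\operatorname{tr}C(1-P_x)=\operatorname{tr}(\alpha+K_x)^{-1}Q_x .$$
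To compare $x$ with $\ell$, put $E=K_x-K_\ell$ and $F=Q_x-Q_\ell$. For $\theta\in[0,1]$, put $K_\theta=K_\ell+\theta E$, $Q_\theta=Q_\ell+\theta F$ and
$$N_\theta=(1+K_\theta/\alpha)^{-1},\qquad W_\theta=1-N_\theta,\qquad V_\theta=N_\theta Q_\theta N_\theta/\alpha .$$

**Proposition III.1.** *For every admissible $x$,*
$$\begin{aligned}I(x)-I(\ell)&=-\frac1\alpha\int_0^1\operatorname{tr}(W_\theta E)\,d\theta,\\ R(x)-R(\ell)&=-\frac1\alpha\int_0^1\operatorname{tr}(W_\theta F+V_\theta E)\,d\theta .\end{aligned}\tag{1}$$

*Proof.* Differentiate $\log\det N_\theta^{-1}$ and $\operatorname{tr}N_\theta Q_\theta/\alpha$ in $\theta$. By Mercer's theorem, $\operatorname{tr}E=\operatorname{tr}F=0$. ∎

We will use the following fact. If $B\ge0$ has an integral kernel bounded by $b$ on a probability space, then the kernel of
$$(1+B)^{-1}-1=-B+B(1+B)^{-1}B\tag{2}$$
is bounded by $b+b^2$. With the resolvent identity, this shows that the kernels of $W_\theta$ and $V_\theta$ are continuous and depend continuously on $(\theta,x)$ in the uniform norm.

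Now suppose that $k(|\cdot|)\in C^2(\mathbb R^n)$. Its spectral density is bounded and has second moments, so $q$ is $C^2$ as well. Set
$$\kappa=-k''(0)>0,\qquad \gamma=\frac{q''(0)}{k''(0)}>0,\qquad \rho=\frac{\kappa T^3}{12\alpha},\qquad \beta=\frac{T}{T+\alpha}.$$
The number $\rho$ is the signal-to-noise ratio for the derivative along a short line.

Let $\bar x$ be the time average of $x$, and let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of
$$\Sigma=\frac{12}{T^3}\int(x-\bar x)(x-\bar x)^\top dt .$$
The deviation from the line is measured by
$$D(t,s)=(t-s)^2-|x(t)-x(s)|^2\ge0,\qquad \Delta=1-\operatorname{tr}\Sigma=\frac6{T^4}\iint D .$$
Thus $\Delta=0$ only for isometric copies of $\ell$. Finally, for $J\in\{R,I\}$, let
$$\Phi_J(x)=\sum_{j=1}^nf_J(\rho\lambda_j),\qquad f_R(y)=\frac y{1+y},\qquad f_I(y)=\log(1+y).$$

**Proposition III.2.** *Let $k$ be $C^2$ and $\Lambda<\infty$. As $\alpha\to0$,*
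$$\begin{aligned}I(x)-I(\ell)&=\beta\big[\Phi_I(x)-\Phi_I(\ell)+o(1)\rho\Delta\big],\\ R(x)-R(\ell)&=\beta\big[\gamma(\Phi_R(x)-\Phi_R(\ell))-q(0)(1-\beta)\rho\Delta+o(1)\rho\Delta\big],\end{aligned}$$
*uniformly over all $T$ with $\rho\le\Lambda$ and all admissible $x$. For fixed $\rho>0$, moreover,*
$$I(\ell)=\log(T/\alpha)+\log(1+\rho)+o(1).\tag{3}$$

This proof, and the others not given in the main text, are in the appendix.

### B. Dynamics

The speed limit enters $\Phi_J$ only through the attainable spectra of $\Sigma$. The next result shows that each unit of transverse variance costs at least three units of longitudinal variance. Write $\lambda=\lambda_2+\dots+\lambda_n$.

**Proposition III.3.** *Every admissible trajectory satisfies $\Gamma:=1-\lambda_1-3\lambda\ge0$. The constant 3 is sharp.*

*Proof.* Pass to the *normalized shape*
$$\xi(t)=\tfrac2T\big(x(Tt/2)-\bar x\big),\qquad t\in[-1,1].$$
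Let $p_j$ be the Legendre polynomials, scaled so that $\frac32\int p_j^2=1$. Then $\xi=\sum_{j\ge1}c_jp_j$ and $\Sigma=\sum_jc_jc_j^\top$.

Put $\mathsf M[g]=\frac34\int_{-1}^1g(t)(1-t^2)\,dt$. The derivatives $p_j'$ form a complete orthogonal system for this probability weight. Legendre's equation gives $\mathsf M[\xi'p_j']=\binom{j+1}2c_j$ and hence $\mathsf M[|\xi'|^2]=\sum_j\binom{j+1}2|c_j|^2$. Therefore
$$\Gamma=\mathsf M\big[1-|\xi'|^2\big]+\sum_{j\ge3}\Big(\tbinom{j+1}2-3\Big)|c_j|^2+2\big(\lambda_1-|c_1|^2\big).\tag{4}$$
All three terms are nonnegative.

For sharpness, let $\xi_a$ be the centered circular arc with $\xi_a'(t)=e_1\cos at+e_2\sin at$. For small $a$, it has $\lambda_1=\frac3{2a^2}\big(1-\frac{\sin2a}{2a}\big)$ and $\operatorname{tr}\Sigma=\frac3{a^2}\big(1-\frac{\sin^2a}{a^2}\big)$. Thus
$$\lambda=\frac{a^2}{15}+O(a^4),\qquad \Gamma=\frac{a^4}{105}+O(a^6).\tag{5}$$
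In particular, $\Gamma/\lambda\to0$. ∎

## IV. Optimality of the Line

### A. Smooth Kernels

Let $\rho_J$ be the solution of $f_J'(\rho_J)=1/3$, that is,
$$\rho_R=\sqrt3-1,\qquad \rho_I=2 .$$

**Theorem IV.1 (Critical Horizon).** *Let $k$ be $C^2$, $J\in\{R,I\}$ and $\eta>0$. There is $\alpha_0>0$ such that the following holds for all $\alpha<\alpha_0$ and all $T>0$.*

1. *If $\rho\le\rho_J-\eta$, the line is optimal for $J$.*
2. *If $\rho\ge\rho_J+\eta$, the line does not maximize $J$.*
3. *If $\rho_J+\eta\le\rho\le1/\eta$, the line is not even locally optimal for $J$.*

Horizons beyond the range of Proposition III.2 need a separate argument.

**Proposition IV.2.** *Let $k$ be $C^2$. There are $m,\alpha_1>0$ such that, whenever $\alpha<\alpha_1$ and $\rho\ge m^3$, a trajectory with one right-angle turn has larger $R$ and larger $I$ than the line.*

*Proof of Theorem IV.1.* By Proposition IV.2, we may assume $\rho\le\max(m^3,1/\eta)$. Write $f=f_J$. This function is concave, with $f(0)=0$ and $f'(0)=1$. Proposition III.3 says that $\lambda\le\Delta/2$. Hence
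$$\Phi_J(x)-\Phi_J(\ell)\le\rho\lambda-\rho f'(\rho)(\Delta+\lambda)\le-\tfrac12\big(3f'(\rho)-1\big)\rho\Delta .$$
If $\rho\le\rho_J-\eta$, this dominates the error in Proposition III.2. The additional term for $R$ is nonpositive. This proves the first claim.

If $\rho\ge\rho_J+\eta$, then $\beta\to1$ uniformly. By (5), the arcs satisfy
$$\Phi_J(x)-\Phi_J(\ell)=\tfrac12\big(1-3f'(\rho)+O(a^2)\big)\rho\Delta .$$
The error in Proposition III.2 is uniform in $a$. So for small $\alpha$, every arc of sufficiently small positive curvature beats the line. ∎

First-order conditions do not detect this transition. A needle variation of width $h$ has $\Delta=O(h)$ and $\lambda=O(h^2)$, so it changes $\Phi_J$ by $-\rho f_J'(\rho)\Delta+O(h^2)$. For bounded $\rho$ and small $\alpha$, Proposition III.2 then shows that no needle variation improves the line to first order, even in case 3.

Past the threshold, the curvature grows like a square root, as in the buckling of a rod.

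**Theorem IV.3 (Shape).** *Let $k$ be $C^2$ and fix $\rho=\rho_J+\eta$. Let $\xi$ be any uniform limit point, as $\alpha\to0$, of the normalized shapes of maximizers of $J$. Then, up to an orthogonal map, $\|\xi-\xi_a\|_{L^2}=o(a)$ as $\eta\downarrow0$, where*
$$a^2=\frac{35\sqrt3}{19}\,\eta\quad(J=R),\qquad a^2=\frac{35}{38}\,\eta\quad(J=I).$$

As an example, take the radial basis function kernel $\sigma^2e^{-|y-z|^2/(2l^2)}$ and a speed limit $v$. Rescaling gives $\rho=\sigma^2v^2T^3/(12\alpha l^2)$. The critical horizon for $R$ is therefore asymptotically
$$T=\left(\frac{12(\sqrt3-1)\,\alpha\, l^2}{\sigma^2v^2}\right)^{1/3}.$$

### B. Rough Kernels

For smooth kernels, turning pays because it reveals a transverse derivative. We now ask how rough the field must be for this incentive to disappear. This takes us outside the Lipschitz flows of [1]. The planning problem remains well defined, and it describes a speed-limited sensor surveying a rough field.

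A kernel is *completely monotone* if $k(\tau)=\int e^{-b\tau}\,\varpi(db)$ for a positive measure $\varpi$ on $[0,\infty)$. Examples are $\exp(-\tau^p)$ with $0<p\le1$.

**Theorem IV.4.** *If $k$ is completely monotone, the line is optimal for $I$ for all $\alpha,T>0$.*

The Matérn kernel of order $\nu>0$ is $k(\tau)\propto\tau^\nu\mathcal K_\nu(\tau)$, where $\mathcal K_\nu$ is the modified Bessel function [10]. Its length scale can be absorbed into $\alpha$ and $T$.

**Theorem IV.5 (Matérn Threshold).** *For the Matérn kernel of order $\nu$, the following are equivalent.*

1. *$\nu\le1/2$.*
2. *The line is optimal for $I$ for all $\alpha,T>0$.*
3. *The line is locally optimal for $I$ for all $\alpha,T>0$.*
4. *The line is locally optimal for $R$ for all $\alpha,T>0$.*

The field is differentiable only for $\nu>1$. Turning can therefore pay even when there is no derivative to learn.

## V. Conclusion

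In the homogeneous problem with a $C^2$ kernel and small noise, the single number $|k''(0)|T^3/\alpha$ decides whether the planner should go straight. Its critical value does not depend on the kernel or on the dimension. For Matérn kernels with $\nu\le1/2$, turning never increases the information gain. For the integrated variance with these kernels, we have proved only local optimality, and global optimality remains open.

## Appendix

### Proof of Proposition III.2

In this proof, integral kernels refer to the probability measure $dt/T$, and $O,o$ refer to their uniform norms. Note that $T\to0$ uniformly.

Let $\Pi$ be the projection onto constants, $\Pi'=1-\Pi$ and $\varepsilon=\alpha/T$. Write
$$K_\theta/\alpha=\Pi/\varepsilon+H,\qquad Q_\theta/\alpha=q(0)\Pi/\varepsilon+\tilde H .$$
Both $H$ and $\tilde H$ are $O(\rho)$. We repeatedly use
$$(1-\beta)\rho=\beta\kappa T^2/12=o(\beta).\tag{6}$$

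*Step 1: Removing the constant mode.* Put $B=\Pi'H\Pi'\ge0$ and $N'=\Pi'(1+B)^{-1}$. Block inversion gives $N_\theta=N'+\sigma^{-1}y\otimes y$, where, by (2),
$$y=\mathbf 1-N'H\mathbf 1=\mathbf 1+O(\rho),$$
$$\sigma=1+\varepsilon^{-1}+\langle\mathbf 1,H\mathbf 1\rangle-\langle H\mathbf 1,N'H\mathbf 1\rangle=(1-\beta)^{-1}+O(\rho).$$
Since $\sigma$ is a Schur complement of $N_\theta^{-1}\ge1$, we have $\sigma\ge1$. Hence $\sigma^{-1}=(1-\beta)(1+O(\rho))$. Using $N_\theta\mathbf 1=y/\sigma$, $(1-\beta)/\varepsilon=\beta$ and (6), we obtain
$$\begin{aligned}W_\theta&=\beta\big[\Pi+B(1+B)^{-1}+o(1)\big],\\ V_\theta&=\beta\big[q(0)(1-\beta)\Pi+N'\tilde HN'+o(1)\big].\end{aligned}\tag{7}$$

*Step 2: Expanding the kernels.* Let $B_x$ have kernel $\frac\kappa\varepsilon(x(t)-\bar x)\cdot(x(s)-\bar x)$. Its nonzero eigenvalues are those of $\rho\Sigma$. Put $B_\theta=(1-\theta)B_\ell+\theta B_x$. Taylor's theorem gives
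$$B=B_\theta+o(1),\qquad \Pi'\tilde H\Pi'=\gamma B_\theta+o(1).$$
By (2) and the resolvent identity, we may substitute these expressions in (7).

As functions of the squared distance, $k$ and $q$ are $C^1$ up to zero, with derivatives $-\kappa/2$ and $-\gamma\kappa/2$ there. The mean value theorem gives the pointwise relative estimates
$$E/\alpha=(1+o(1))\,e,\qquad F/\alpha=(\gamma+o(1))\,e,\qquad e=\frac{\kappa D}{2\varepsilon}\ge0 .$$
Moreover, with $\dot B=B_x-B_\ell$,
$$\Pi'e\Pi'=\dot B,\qquad \|e\|_{L^1}=\operatorname{tr}\Pi e=\rho\Delta=-\operatorname{tr}\dot B .$$

*Step 3: Integration.* Insert these estimates into (1). All errors are $o(1)\beta\rho\Delta$. After division by $\beta$, the main integrand for $I$ is
$$\operatorname{tr}\big[\dot B-B_\theta(1+B_\theta)^{-1}\dot B\big]=\frac d{d\theta}\operatorname{tr}f_I(B_\theta).$$
For $R$, it is $-q(0)(1-\beta)\rho\Delta$ plus
$$\gamma\operatorname{tr}\big[\big(1-B_\theta(1+B_\theta)^{-1}-B_\theta(1+B_\theta)^{-2}\big)\dot B\big]=\gamma\frac d{d\theta}\operatorname{tr}f_R(B_\theta).$$
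Integrating in $\theta$ proves both expansions.

For (3), take $\theta=0$, so that $I(\ell)=\log\sigma+\log\det(1+B)$. At fixed $\rho$ we have $\sigma\sim T/\alpha$. Since $B-B_\ell$ has a continuous kernel that is $o(1)$, differentiating along the segment from $B_\ell$ to $B$ and using (2) gives $\log\det(1+B)\to\log(1+\rho)$. ∎

### Proof of Proposition IV.2

Suppose that a piece of trajectory with operator $G$ is added to data with posterior operator $P$. Then $P$ decreases by
$$Z=PG(\alpha+G^*PG)^{-1}G^*P,\qquad 0\le Z\le1 .$$
The objective $R$ increases by $\operatorname{tr}CZ$, and $I$ increases by
$$\log\det(1+G^*PG/\alpha)\ge\operatorname{tr}Z .\tag{8}$$
The inequality follows from $P^2\le P$ and $\log(1+y)\ge y/(1+y)$.

Define $\delta$ by $\kappa\delta^3=12\alpha$, so that $\rho\ge m^3$ means $T\ge m\delta$. Follow the line for time $T-\delta$, ending at a point $z$ with posterior operator $P$. We compare two ways to spend the remaining time.

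*Going straight.* The left side of (8) is increasing in $P$. Discarding early data therefore bounds it by its value for $T=m\delta$. By (3), that value tends to
$$\log\frac{m(1+m^3)}{(m-1)(1+(m-1)^3)}\le\frac4{m-1}.$$
By (8), the gain in $R$ is at most $\|C\|$ times the gain in $I$.

*Turning.* Continue along $z+te_2$, $0\le t\le\delta$. The unit vector $g=\kappa^{-1/2}\partial k_z/\partial z_2\in\mathcal H$ vanishes on the line, so $Pg=g$. For $a(t)=t-\delta/2$, Taylor's theorem gives
$$\|a\|^2=\alpha/\kappa,\qquad \langle g,Ga\rangle^2\sim\alpha^2/\kappa,\qquad \|Ga\|^2\sim\alpha^2/\kappa .$$
By the Cauchy–Schwarz inequality,
$$\langle g,Zg\rangle\ge\frac{\langle g,Ga\rangle^2}{\alpha\|a\|^2+\|Ga\|^2}\longrightarrow\frac12 .$$
For small $\alpha$, independently of $T$, we thus have $\langle g,Zg\rangle\ge1/3$. By (8), the gain in $I$ is at least $1/3$.

Since $C$ is injective, there is $h\in\mathcal H$ with $\|C^{1/2}h-g\|\le1/4$. By translation invariance, $\|h\|$ can be taken independent of $z$. The gain in $R$ is then
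$$\operatorname{tr}CZ\ge\frac{\|Z^{1/2}C^{1/2}h\|^2}{\|h\|^2}\ge\frac{(3^{-1/2}-1/4)^2}{\|h\|^2}.$$
Choosing first $m$ large and then $\alpha$ small proves the claim. ∎

### Proof of Theorem IV.3

Maximizers and limit points exist by the Arzelà–Ascoli theorem. By Proposition III.2, $\xi$ maximizes $\Phi_J$. Strong concavity of $f=f_J$ on bounded intervals gives, for some $c>0$,
$$0\le\Phi_J(\xi)-f(\rho)\le\rho\big(1-3f'(\rho)\big)\lambda-\rho f'(\rho)\Gamma-c\lambda^2 .$$
Since $1-3f'(\rho)=O(\eta)$, we get $\lambda=O(\eta)$ and $\Gamma=O(\eta^2)$. Each term of (4) is therefore $O(\eta^2)$.

Rotate so that $c_1=|c_1|e_1$, and write $c_{j1}=c_j\cdot e_1$. Then
$$\lambda_1-|c_1|^2\ge\sum_{j\ge2}c_{j1}^2 .\tag{9}$$
It follows that $|c_1|=1+O(\eta)$, $c_{21}=O(\eta)$ and $|c_2|^2=\lambda+O(\eta^2)$. Also $\lambda-\lambda_2\le\sum_{j\ge3}|c_j|^2=O(\eta^2)$.

We have $p_1'=1$ and $p_2'=\sqrt{15}\,t$. After a further orthogonal map fixing $e_1$,
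$$\xi'=e_1+\sqrt{15\lambda}\,t\,e_2+O(\eta)\quad\text{in }L^2(\mathsf M).\tag{10}$$
Consequently,
$$2(1-\xi'\cdot e_1)=(1-|\xi'|^2)+|\xi'-e_1|^2=15\lambda t^2+O(\eta^{3/2})\quad\text{in }L^1(\mathsf M).$$
Testing against $p_3'=\frac{\sqrt{21}}2(5t^2-1)$ gives $c_{31}=-\sqrt{3/7}\,\lambda+O(\eta^{3/2})$. By (4) and (9),
$$\Gamma\ge5c_{31}^2=\tfrac{15}7\lambda^2+o(\eta^2).$$
By (5), circular arcs attain this bound for every $\lambda=O(\eta)$.

Both objectives satisfy $\frac{\rho_J}2\big(9|f''(\rho_J)|+|f''(0)|\big)=2$. Taylor expansion of $\Phi_J$ therefore yields
$$\Phi_J(\xi)-f(\rho)\le\rho_J\Big(3|f''(\rho_J)|\,\eta\lambda-\big(\tfrac57+2\big)\lambda^2\Big)+o(\eta^2),$$
with equality for arcs. Maximality forces $\lambda=\frac{21}{38}|f''(\rho_J)|\eta+o(\eta)$.

Finally, $|f_R''(\rho_R)|=2/3^{3/2}$ and $|f_I''(\rho_I)|=1/9$. Thus $15\lambda=a^2+o(\eta)$ with the stated $a$. By (10), $\xi'-\xi_a'=o(a)$ in $L^2(\mathsf M)$. The Legendre expansion turns this into the claimed $L^2$ bound. ∎

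### Proof of Theorem IV.4

From now on, kernels refer to Lebesgue measure and $\hat\psi(\omega)=\int_{\mathbb R}\psi(\tau)e^{-i\omega\tau}d\tau$. Radial profiles are extended evenly to $\mathbb R$.

By integrability, $\varpi$ has no atom at zero. Hence $k$ is strictly decreasing on $[0,\infty)$, and it is integrable on $\mathbb R$. Let $S=\hat k$, and define the equivalent kernel $w$ (cf. [10, Sec. 7.1]) by
$$\hat w=S/(S+\alpha).$$

*Step 1: $w>0$.* The function $S(\omega)=\int\frac{2b}{b^2+\omega^2}\,\varpi(db)$ is a Stieltjes function of $\omega^2$. The reciprocal of a nonzero Stieltjes function is a Bernstein function [11, Thm. 7.3]. A completely monotone function of a Bernstein function is completely monotone [11, Ch. 3]. So $\hat w=(1+\alpha/S)^{-1}$ is completely monotone in $\omega^2$. Being integrable, it is a positive mixture of Gaussians. The same then holds for $w$.

*Step 2: $W_0>0$.* Let $G_\infty$ and $P_\infty$ be the operators of the infinite line. The operator $G_\infty$ is bounded because $S$ is bounded. For all real $t,s$, define
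$$p(t,s)=\alpha^{-1}\langle k_{te_1},P_\ell k_{se_1}\rangle .$$
On $[-T/2,T/2]^2$, this is the kernel of $W_0=G_\ell^*P_\ell G_\ell/\alpha$. With $P_\infty$ in place of $P_\ell$, it equals $w(t-s)$.

Let $\chi$ be the indicator of $|t|>T/2$. Then
$$P_\ell^{-1}=P_\infty^{-1}-G_\infty\chi G_\infty^*/\alpha .\tag{11}$$
Convolution with $w$ has norm $\max\hat w<1$. The Neumann series for (11) therefore converges and gives, as a sum of composed kernels,
$$p=w+w\chi w+w\chi w\chi w+\dots\ge w>0 .$$

*Step 3: Concavity.* Since $|x(t)-x(s)|\le|t-s|$, we have $E\ge0$ pointwise. The function $\theta\mapsto\log\det(1+K_\theta/\alpha)$ is concave, so
$$I(x)-I(\ell)\le-\frac1\alpha\iint pE\le0 .$$
Equality forces $E\equiv0$ and hence $D\equiv0$. ∎

### Proof of Theorem IV.5

We keep the definitions of $S$, $w$ and $p$. The kernel $q$ is a positive multiple of the Matérn kernel of order $2\nu+n/2$. Hence
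$$S\propto(1+\omega^2)^{-\nu-1/2},\qquad \hat\zeta:=\hat q/S^2\propto(1+\omega^2)^{-(n-1)/2}.$$
The function $\zeta$ is a mixture of Gaussians, so it is positive and integrable.

For $g,h$ in the closed span of $\{k_{te_1}:t\in\mathbb R\}$,
$$\langle g,Ch\rangle=\iint g(te_1)\,\zeta(t-s)\,h(se_1)\,dt\,ds .$$
Indeed, both sides are bounded forms, and they agree on the generators because $\hat q=S\hat\zeta S$. Since $V_0=G_\ell^*P_\ell CP_\ell G_\ell/\alpha$, we obtain
$$V_0(t,s)=\alpha\iint_{\mathbb R^2}p(t,t')\,\zeta(t'-s')\,p(s',s)\,dt'ds' .\tag{12}$$

*Step 1: $\nu\le1/2$.* For $\nu=1/2$ we have $k(\tau)=e^{-\tau}$. For $\nu<1/2$,
$$k(\tau)\propto\int_1^\infty e^{-b\tau}(b^2-1)^{-\nu-1/2}\,db .$$
Theorem IV.4 gives statements 2 and 3, and its proof gives $p>0$. By (12), both $W_0$ and $V_0$ have strictly positive continuous kernels on a compact square. The kernels of $W_\theta$ and $V_\theta$ therefore remain positive when $x$ is uniformly close to $\ell$. Since $k$ and $q$ are decreasing, $E,F\ge0$ pointwise. Now (1) gives statement 4.

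It remains to refute statements 3 and 4 for $\nu>1/2$.

*Step 2: Second variation on long lines.* For a bounded function $\vartheta$, define $x_h$ by $x_h(0)=0$ and $\dot x_h=e_1\cos h\vartheta+e_2\sin h\vartheta$. For $s<t$,
$$D=h^2D_\vartheta+O\big(h^4(t-s)^2\big),\qquad D_\vartheta=(t-s)\int_s^t\vartheta^2-\Big(\int_s^t\vartheta\Big)^2 .$$
Put $k_1(\tau)=-k'(\tau)/\tau$ and $q_1(\tau)=-q'(\tau)/\tau$. As $h\to0$, we have $2E/h^2\to k_1D_\vartheta$ and $2F/h^2\to q_1D_\vartheta$. The convergence is bounded, because $\tau k'(\tau)$ and $\tau q'(\tau)$ are bounded.

By (11), $P_\ell\to P_\infty$ strongly as $T\to\infty$. Hence the kernels of $W_0$ and $V_0$ converge pointwise and boundedly to $w(t-s)$ and $\alpha v(t-s)$, where $v=w*\zeta*w$.

Let $d(\tau)=\int D_\vartheta(t+|\tau|,t)\,dt$. In our choices below, $d$ grows at most polynomially, while $k_1$ and $q_1$ decay exponentially. Dominated convergence in (1) shows that
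$$\delta J:=\lim_{T\to\infty}\lim_{h\to0}\frac{2\,(J(x_h)-J(\ell))}{h^2}$$
is given by
$$\delta I=L(k_1d),\qquad \delta R=L(q_1d)-\int vk_1d,\qquad L(\psi):=-\frac1\alpha\int w\psi .$$
If $\delta J>0$, the line is not locally optimal for large $T$. When $\psi$ is continuous, $\psi(0)=0$ and $\psi,\hat\psi\in L^1$, we have $\int\hat\psi=0$ and therefore
$$L(\psi)=\frac1{2\pi}\int\frac{\hat\psi(\omega)}{S(\omega)+\alpha}\,d\omega .\tag{13}$$

*Step 3: Information gain.* For $\nu>1$, the kernel is $C^2$ and Theorem IV.1 applies. For $1/2<\nu\le1$, take a single corner, $\vartheta=\mathbf 1_{t>0}$. Then $d=|\tau|^3/6$ and
$$\psi:=k_1d\propto|\tau|^{\nu+2}\mathcal K_{1-\nu}(|\tau|).$$
The Bessel series gives entire functions $A_1,A_2$ with $A_1(0)>0$ such that
$$\psi=\begin{cases}|\tau|^{2\nu+1}A_1(\tau^2)+|\tau|^3A_2(\tau^2),&\nu<1,\\[2pt] |\tau|^3\log(1/|\tau|)\,A_1(\tau^2)+|\tau|^3A_2(\tau^2),&\nu=1.\end{cases}$$
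Away from zero, $\psi$ is smooth and all its derivatives decay exponentially. The asymptotics of $\hat\psi$ are thus obtained by transforming the singular terms [12, Ch. 4]. The transform of $|\tau|^b$ is
$$-2\,b!\,\sin(\pi b/2)\,|\omega|^{-b-1},$$
which is positive for $2<b<4$. The logarithmic case follows by differentiation in $b$.

In both cases, $\hat\psi(\omega)\ge c|\omega|^{-2\nu-2}$ for some $c>0$ and all large $|\omega|$. Since $1/S\asymp|\omega|^{2\nu+1}$, monotone convergence in the tail of (13) gives $\delta I\to+\infty$ as $\alpha\to0$.

*Step 4: Variance reduction.* Let $\nu>1/2$ and $\vartheta=y'$, with $y$ a real Schwartz function. By Plancherel's theorem,
$$d=\frac1{2\pi}\int|\hat y(\mu)|^2d_\mu\,d\mu,\qquad d_\mu(\tau)=\mu^2\tau^2-2+2\cos\mu\tau\in[0,\mu^2\tau^2].$$
It suffices to make the even continuous function
$$\Psi(\mu)=L(q_1d_\mu)-\int vk_1d_\mu$$
positive at one point, since $\hat y$ can then be concentrated near $\pm\mu$. Let $\mu\ge1$.

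Because $0\le\hat v\le\hat\zeta\in L^2$,
$$\Big|\int vk_1d_\mu\Big|\le\mu^2\|\zeta\|_{L^2}\|\tau k'\|_{L^2}.$$
Next, $q_1$ is a positive multiple of the Matérn kernel of order $2\nu+n/2-1$. Thus $\hat q_1/S\propto(1+\omega^2)^{1-\nu-n/2}$, which is integrable because $\nu>1/2$ and $n\ge2$. Also $\hat q_1''=O(\hat q_1)$, and
$$\widehat{q_1d_\mu}=-\mu^2\hat q_1''-2\hat q_1+\hat q_1(\cdot-\mu)+\hat q_1(\cdot+\mu).$$
In (13), the first two terms contribute $O(\mu^2)$ uniformly in $\alpha$. The last two are positive. Restricting the third to $\omega\in[\mu,\mu+1]$ gives
$$\liminf_{\alpha\to0}\Psi(\mu)\ge c\,\mu^{2\nu+1}-c'\mu^2$$
with constants $c,c'>0$ independent of $\mu$. Since $2\nu+1>2$, this is positive for large $\mu$. ∎
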